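# CLIP, THEN COMPLETE THE SQUARE: A SHORT PROOF OF THE RETENTION THRESHOLD IN LINEAR JEPA WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear joint-embedding predictive architecture (JEPA) with a quadratic covariance penalty of weight $\lambda$ assigns variance $(1-q/(2\lambda))_+$ to an independent factor with innovation variance $q$. The original proof of this theorem uses a pseudoinverse formula for the optimal predictor, a singular value decomposition and von Neumann's trace inequality. We replace them with a three-line estimate: bound the prediction error by the encoded noise, clip each innovation variance at $2\lambda$, and complete a square. No matrix is decomposed or inverted, and no constrained subproblem is solved. One further identity shows that the normalised prediction error is non-decreasing in $\lambda$. The proof gives the entire theorem without Gaussianity, identifies every minimiser even when innovations coincide, and controls the planning distance of nearly optimal encoders.

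## 1 INTRODUCTION

The retention threshold of a linear JEPA can be read from a single square. In *Lower Loss by Forgetting*, Anonymous (2027) show that an encoder which also produces its prediction target can reduce its loss by shrinking unpredictable state variables. We take their Proposition 5 to be the main theorem. It solves their linear model in closed form, and their conclusions about the retention threshold, the loss–retention trade-off and the linear planning distance rest on it.

Their proof computes the optimal prediction error of every encoder. It then optimises over the encoder's singular vectors and finally over its singular values. None of these three problems has to be solved. A lower bound on the prediction error suffices, provided that it is exact at the proposed solution. After the innovations are clipped, this bound makes the objective a constant plus a squared distance to that solution.

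This note contributes:

- **An elementary proof of the full theorem** (§2, Appendix A), whose only matrix identity is $\operatorname{tr}(XY)=\operatorname{tr}(YX)$.
- **Stronger conclusions from the same estimate** (§2), covering tied innovations, non-Gaussian variables and approximate minimisers.
- **A comparison with existing arguments** (§3), including a shorter route that can be assembled from earlier literature.

## 2 How the covariance penalty sets the retained variance

**Setting.** A state $x\in\mathbb R^n$ with $\operatorname{Cov}x=I$ and an action $a$ produce the next state

$$x'=Ax+Ba+w.$$

All variables have finite second moments. The noise $w$ has mean zero and covariance $Q$, and is independent of $(x,a)$. The matrices $A$ and $Q$ are assumed diagonal in a common orthonormal basis, whose coordinates are the *factors*. We work in that basis and write $Q=\operatorname{diag}(q_1,\dots,q_n)$. The stationary linear-Gaussian model of Anonymous (2027) satisfies these assumptions.

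The encoder is $z=Wx$ with $W\in\mathbb R^{n\times n}$, possibly singular. For $\lambda>0$, its objective is

$$\mathcal L(W)=\tfrac1n\Big[\mathcal E(W)+\lambda\|WW^\top-I\|_F^2\Big],\qquad \mathcal E(W)=\inf_P\,\mathbb E\|Wx'-P(Wx,a)\|^2, \tag{1}$$

where $WW^\top=\operatorname{Cov}z$ and $P$ ranges over all square-integrable predictors. The *retained variance* of factor $i$ is $\|We_i\|^2$, and the factor is *discarded* if this is zero. An encoder is *aligned* if $W=O\Sigma$ with $O$ orthogonal and $\Sigma$ diagonal. We write $t_+=\max(t,0)$. Appendix A contains all proofs.

**Proposition 1** (Retention threshold). *Put*

$$v_i=\Big(1-\frac{q_i}{2\lambda}\Big)_+,\qquad V=\operatorname{diag}(v_1,\dots,v_n),\qquad \mathcal L^\star=\frac\lambda n\big(n-\|V\|_F^2\big). \tag{2}$$

*Every encoder satisfies*

$$\mathcal L(W)\ \ge\ \mathcal L^\star+\frac\lambda n\,\|W^\top W-V\|_F^2. \tag{3}$$

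*The minimum of $\mathcal L$ is $\mathcal L^\star$, and the minimisers are exactly the aligned encoders $OV^{1/2}$ with $O$ orthogonal. Each gives factor $i$ retained variance $v_i$. In particular:*

*(i) the discarded factors are precisely those with $q_i\ge2\lambda$;*

*(ii) as $\lambda$ falls, factors with larger innovation are discarded first;*

*(iii) a factor with zero innovation has retained variance one;*

*(iv) on the range of $\lambda$ where $V\ne0$, the normalised error $\mathcal E(W)/\operatorname{tr}\operatorname{Cov}z$ of a minimiser equals $\sum_iq_iv_i/\sum_iv_i$ and is non-decreasing in $\lambda$.*

This contains Proposition 5 of Anonymous (2027), to whom the formula for $v_i$ in this model and conclusions (i)–(iv) are due. Their appendix also states uniqueness up to an output rotation when the $q_i$ are distinct. Inequality (3) removes that restriction and extends their formula for the planning distance to inexact optimisation.

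**Corollary 1** (Planning distance near the optimum). *If $\mathcal L(W)\le\mathcal L^\star+\epsilon$, then every state displacement $\Delta\in\mathbb R^n$ satisfies*

$$\Big|\,\|W\Delta\|^2-\sum_iv_i\Delta_i^2\,\Big|\le\sqrt{n\epsilon/\lambda}\;\|\Delta\|^2.$$

Anonymous (2027) additionally extend the ordering to separable spectral penalties. We include this extension for completeness; Proposition 1 does not depend on it.

**Proposition 2** (Separable penalties). *Replace $\|WW^\top-I\|_F^2$ in (1) by $\sum_k\psi(m_k)$, where $\psi:[0,\infty)\to\mathbb R$ and the $m_k$ are the eigenvalues of $\operatorname{Cov}z$. Let $S(\vartheta)$ be the set of minimisers of $\vartheta u+\psi(u)$ over $u\ge0$, assumed non-empty at each ratio $\vartheta=q_i/\lambda$ considered.*

*(a) For any choices $u_i\in S(q_i/\lambda)$, the encoder $\operatorname{diag}(\sqrt{u_i})$ is optimal.*

*(b) Among optimal encoders, at equal or different weights, a strictly larger ratio $q_i/\lambda$ never gives a larger retained variance.*

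*(c) If $1$ is the only minimiser of $\psi$, factors with zero innovation have retained variance one. If $\psi$ is convex with a right derivative at zero, then $0\in S(\vartheta)$ exactly when $\vartheta+\psi'_+(0)\ge0$.*

## 3 Comparison of the proofs

Table 1 compares the proof of Proposition 1 with the original, which is the only earlier proof of the complete theorem known to us.

Table 1: **What each proof requires.**

| task | Anonymous (2027) | Appendix A |
|---|---|---|
| handle the predictor | Gaussian conditional mean, pseudoinverse and row-space projector | independent noise cannot be predicted |
| establish alignment | singular value decomposition and von Neumann's inequality | a square vanishes |
| find the variances | constrained scalar problems, then a check of their ordering | the same square |
| establish uniqueness | stated for distinct innovations | the same square, with ties allowed |
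| prove (iv) | comparison of pairwise weight ratios and newly retained factors | one formula and continuity |

**Clipping removes the projection step.** Earlier results suggest an intermediate proof. One can reduce to the Gram matrix $M=W^\top W$ as in Kang et al. (2026), which gives a quadratic problem of the kind solved by Kiani et al. (2022). Completing the square yields $\|M-(I-Q/(2\lambda))\|_F^2$. Its centre is not a Gram matrix when some $q_i>2\lambda$, so the centre must still be projected onto the positive semidefinite cone (Higham, 1988).

Replacing $q_i$ by $\min(q_i,2\lambda)$ beforehand moves the centre to $V$, which is already a Gram matrix. The replacement can only lower the bound, because $M_{ii}\ge0$. It costs nothing at $M=V$, because it affects only discarded factors. This scalar inequality therefore replaces the projection theorem. The saving over the assembled route is one step, and is smaller than the saving over the original proof.

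**The trade-off has an explicit form.** Let $\mu$ and $s^2$ be the unweighted mean and variance of the retained factors' innovations. The proof of (iv) shows that the normalised error is

$$\mu-\frac{s^2}{2\lambda-\mu},$$

whose dependence on $\lambda$ is immediate. For the eight-factor example in Appendix E of Anonymous (2027), this gives $0.081$ at $\lambda=0.3$ and $0.043$ at $\lambda=0.12$, in agreement with the values reported there.

## 4 Related work

Thresholded spectra are familiar in representation learning. Pehlevan & Chklovskii (2015) obtain soft thresholding from regularised similarity matching. Balestriero & LeCun (2022) solve a squared-penalty form of VICReg, and Kiani et al. (2022) express its optimal kernel through the positive part of a matrix. Ziyin et al. (2023) derive collapse conditions for related quartic losses. These objectives contain no learned dynamics predictor. For world models, Ren et al. (2026) eliminate a linear predictor when the latent covariance is invertible. Kang et al. (2026), the closest precedent for our first step, reduce a regularised prediction objective to a noise trace plus a function of the Gram matrix. They apply this in a small-noise regime where optimal encoders are invertible, so that no factor is discarded.

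The individual devices used here are standard. Exchanging covariance and Gram matrices inside a Frobenius norm underlies the duality of Garrido et al. (2023). The clipping inequality is the optimality condition for the nearest positive semidefinite matrix problem (Higham, 1988), written for a diagonal matrix. The doubly stochastic weights used for Proposition 2 appear in Hoffman & Wielandt (1953), and its scalar arguments are those of Anonymous (2027). Our contribution is to arrange these devices so that the retention theorem follows from a direct estimate.

## 5 Discussion and limitations

The proof uses the transition matrix only to check that an aligned encoder attains the lower bound. If $A$ mixes discarded factors into retained ones, (3) still holds, but $\mathcal L^\star$ need not be attained.

Like the original theorem, Proposition 1 concerns global optima of square linear encoders. It makes no claim about training dynamics or neural encoders. Propositions 1–4 of Anonymous (2027), including their gradient decomposition, are separate results that we neither use nor reprove.

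## AI USE STATEMENT

This note and its proofs were written by Claude, an AI model. The proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix A relies on none of the cited results. No experiments were run; the two numbers in §3 come from substitution into equation (6).

## A PROOFS

Throughout, $M=W^\top W$, so $M_{ii}=\|We_i\|^2\ge0$ is the retained variance of factor $i$.

**Proposition 1.** The residual of any predictor is $Ww$ plus a function of $(x,a)$. Since $w$ is centred and independent of $(x,a)$, the cross term in its squared norm has mean zero. Hence

$$\mathcal E(W)\ \ge\ \mathbb E\|Ww\|^2=\sum_iq_iM_{ii}. \tag{4}$$

Equality holds for every aligned encoder $W=O\Sigma$: the diagonal matrices $A$ and $\Sigma$ commute, so the predictor $P(z,a)=OAO^\top z+WBa$ has residual exactly $Ww$.

Cyclicity of the trace gives $\|WW^\top-I\|_F^2=\|M\|_F^2-2\sum_iM_{ii}+n$. Applying (4), and then $q_i-2\lambda\ge-2\lambda v_i$, we obtain

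$$
\begin{aligned}
n\mathcal L(W)&\ \ge\ \lambda\|M\|_F^2+\sum_i(q_i-2\lambda)M_{ii}+\lambda n\\
&\ \ge\ \lambda\|M\|_F^2-2\lambda\sum_iv_iM_{ii}+\lambda n\\
&\ =\ \lambda\|M-V\|_F^2+n\mathcal L^\star.
\end{aligned}\tag{5}
$$

This is (3). At $W=OV^{1/2}$ we have $M=V$, and both inequalities are equalities. The first is exact by alignment, and the second because each $i$ has either $q_i-2\lambda=-2\lambda v_i$ or $M_{ii}=v_i=0$. Thus the minimum is $\mathcal L^\star$. Conversely, (5) forces $M=V$ at any minimiser. Its columns are then orthogonal with lengths $\sqrt{v_i}$. Normalising the non-zero columns and completing them to an orthonormal basis gives $W=OV^{1/2}$.

By (2), $v_i=0$ exactly when $\lambda\le q_i/2$, and $v_i=1$ when $q_i=0$. This proves (i)–(iii).

For (iv), equality in (4) shows that the normalised error is $N(\lambda)=\sum_iq_iv_i/\sum_iv_i$, which is continuous on its domain $\lambda>\min_iq_i/2$. The points $q_i/2$ divide this domain into finitely many intervals, on each of which the retained set $R=\{i:q_i<2\lambda\}$ is fixed. On one such interval, put $\mu=|R|^{-1}\sum_{i\in R}q_i$ and $s^2=|R|^{-1}\sum_{i\in R}(q_i-\mu)^2$. Then $\mu<2\lambda$ and

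$$N(\lambda)=\frac{\sum_{i\in R}q_i(2\lambda-q_i)}{\sum_{i\in R}(2\lambda-q_i)}=\frac{2\lambda\mu-\mu^2-s^2}{2\lambda-\mu}=\mu-\frac{s^2}{2\lambda-\mu}. \tag{6}$$

So $N$ is non-decreasing on each interval and, by continuity, on its whole domain. □

**Scope.** The main theorem is now fully proved. The remaining arguments concern the two supplementary statements.

**Corollary 1.** Inequality (3) gives $\|M-V\|_F\le\sqrt{n\epsilon/\lambda}$. The quantity to be bounded is $|\Delta^\top(M-V)\Delta|$, which is at most $\|M-V\|_F\|\Delta\|^2$ by the Cauchy–Schwarz inequality. □

**Proposition 2.** (a) Since $W$ is square, $M$ and $WW^\top$ have the same eigenvalues $m_k$. Choose a corresponding orthonormal eigenbasis $y_k$ of $M$ and put $p_{ik}=(e_i^\top y_k)^2$. Every row and column of $(p_{ik})$ sums to one, and $M_{ii}=\sum_kp_{ik}m_k$. With $f_i(u)=q_iu+\lambda\psi(u)$, inequality (4) gives

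$$n\mathcal L(W)\ \ge\ \sum_iq_iM_{ii}+\lambda\sum_k\psi(m_k)=\sum_{i,k}p_{ik}f_i(m_k)\ \ge\ \sum_i\min_{u\ge0}f_i(u). \tag{7}$$

The aligned encoder $\operatorname{diag}(\sqrt{u_i})$ attains the right-hand side, by equality in (4).

(b) At any optimum, equality in (7) forces $m_k\in S(q_i/\lambda)$ whenever $p_{ik}>0$. Hence $M_{ii}$ is a convex combination of elements of $S(q_i/\lambda)$. Now take $\vartheta<\vartheta'$, $u\in S(\vartheta)$ and $u'\in S(\vartheta')$. Their optimality gives

$$\vartheta(u-u')\le\psi(u')-\psi(u)\le\vartheta'(u-u'),$$

so $u\ge u'$. This inequality passes to convex combinations.

(c) If $S(0)=\{1\}$ and $q_i=0$, the convex combination in (b) equals one. For convex $\psi$, the function $\vartheta u+\psi(u)$ is convex, so it is minimised at zero exactly when its right derivative there is non-negative. □
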